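# Necessary and Sufficient Conditions for Exactness of the Moment Cone Relaxation with Small Residual Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arima, Kim and Kojima proved that the moment cone relaxation of a homogeneous polynomial optimization problem (POP) of degree $\tau$ is exact for every objective function under a hierarchy of copositivity and a condition on zeros at infinity. We give necessary and sufficient conditions for this conclusion. They apply to feasible POPs with $\tau\ge4$ for which $\tau$ is even or the underlying cone lies in a pointed closed convex cone, provided that at most $2k-2$ linearly independent constraints survive facial reduction, where $k=\lfloor\tau/2\rfloor$. If fewer than $k$ survive, exactness is equivalent to slightly weakened forms of the known conditions. In the rest of the range, exactly one further family of exact problems appears. It violates the hierarchy of copositivity and corresponds to Gauss and Lobatto quadrature on a line. Both thresholds are sharp for the class of closed cones. For any number of constraints, we show that exactness bounds a value of the Hilbert function of the infeasible atoms admitted by the relaxation.

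**Key words.** Moment cone relaxation, polynomial optimization, completely positive programming, hierarchy of copositivity, facial reduction, quadrature.

**AMS Classification.** 90C23, 90C25, 90C26, 44A60

## 1 Introduction

Since Burer's work [8] on quadratic problems in binary and continuous variables, many nonconvex problems have been reformulated as linear programs over the completely positive cone. Arima, Kim and Kojima [2] treated quadratic constraints that satisfy a hierarchy of copositivity. For polynomial optimization problems (POPs), Peña, Vera and Zuluaga [16] obtained reformulations over completely positive tensors, and Arima, Kim and Kojima [3] introduced the moment cone relaxation. Refinements for linear constraints were given in [18] and recently in [9].

The model of [3] is

$$\text{minimize}\quad \psi(x)\quad\text{subject to}\quad h_0(x)=1,\ \ h_j(x)=0\ (j\in J),\ \ x\in\mathbb L. \tag{1}$$

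Here $J=\{1,\dots,\ell\}$, the polynomials $\psi,h_0,\dots,h_\ell$ are forms of degree $\tau$, and $\mathbb L\subset\mathbb R^n$ is a closed cone, which need not be convex. Write $T_*$ for the feasible region and $T_*^\infty$ for its horizon cone. Let $Z_0=\mathbb L$ and $Z_j=\{x\in Z_{j-1}:h_j(x)=0\}$. Theorem 3.2 of [3] assumes

$$h_0\ge0\ \text{ on }\mathbb L, \tag{2}$$

$$h_j\ge0\ \text{ on }Z_{j-1}\quad(j\in J), \tag{3}$$

$$\{x\in Z_\ell:h_0(x)=0\}\subset T_*^\infty. \tag{4}$$

It concludes that the relaxation recovers the closed convex hull of the lifted feasible region. Equivalently, the relaxation gives the optimal value of (1) for every $\psi$. We call this property *exactness*.

Kim, Kojima and Toh [15] explained (3) geometrically: it makes the constraints define a face of the moment cone, and any face can be used in the same way. Arima, Kim and Kojima [4] then showed, under a compactness assumption, that exactness holds if and only if the constrained cone is generated by the lifted points it contains. This criterion does not identify the polynomial systems that have the property. For $\tau=2$ and $\mathbb L=\mathbb R^n$, that question is the study of rank-one generated spectrahedral cones [1, 6], where the S-lemma supplies many examples that are not faces. The S-lemma is known not to extend verbatim to higher degrees; see [13].

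The purpose of this paper is to identify the exact systems of higher degree. Let $k=\lfloor\tau/2\rfloor$. We assume that (1) is feasible and that

$$\tau\text{ is even, or some linear form is positive on }\mathbb L\setminus\{0\}. \tag{5}$$

This covers $\mathbb L=\mathbb R^n_+$ in every degree. Our results are expressed through the *residual rank* $r$, the number of linearly independent constraints left after facial reduction. We always have $r\le\ell$, and (3) gives $r=0$ however large $\ell$ is. We prove the following for $\tau\ge4$.

- If $r<k$, the relaxation is exact if and only if (3) holds after an invertible linear change of $h_1,\dots,h_\ell$, the form $h_0$ is nonnegative on $Z_\ell$, and (4) holds, up to sign when $\tau$ is even. This settles every problem with $\tau\ge2\ell+2$.
- If $k\le r\le2k-2$, the same equivalence holds with (3) replaced by an explicit quadrature condition on one line. These exact problems do not define faces, so they are covered neither by [3] nor by the face criterion of [15].
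- Neither threshold can be increased.
- For every $r$, exactness implies that the infeasible atoms admitted by the relaxation impose at most $r+1$ independent conditions on forms of degree $k-1$. Under (2) the bound is $r$, and it is attained.

The sufficiency in the first item follows the arguments of [3, 15]. The converse, the classification in the second item and the bound in the last item are, to our knowledge, new. Several tools are classical. Our reduction is facial reduction [7], in a form that parallels the core variety of a moment functional [5, 11]. Locating atoms by squares is the standard argument for neighborliness of Veronese cones; see, for example, [17]. Lemma 4.3 adapts the familiar fact that small sets with the Cayley–Bacharach property are collinear [12]. The interlacing arguments on a line come from the theory of quadrature [14].

Section 2 defines the relaxation and the residual rank and gives an example. We state the main results in Section 3 and prove them in Section 4. Section 5 treats nonhomogeneous POPs. Section 6 shows sharpness and gives further necessary conditions for problems with many constraints. Section 7 concludes.

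## 2 Preliminaries

### 2.1 Notation and symbols

Let $\mathcal D_d=\{\beta\in\mathbb Z^n_+:\sum_i\beta_i=d\}$. For $\mathcal F\subset\mathcal D_d$, let $\mathbb R[x,\mathcal F]$ be the space of forms supported in $\mathcal F$, and put $v_{\mathcal F}(x)=(x^\beta:\beta\in\mathcal F)$. We abbreviate $v_{\mathcal D_\tau}$ to $v$. A form $p$ of degree $\tau$ acts on moment vectors by $\langle p,z\rangle=\sum_\beta p_\beta z_\beta$, so that $\langle p,v(x)\rangle=p(x)$. For a space $W$ of forms, $W|_S$ is the space of their restrictions to $S$. We write

$$h=(h_1,\dots,h_\ell),\qquad V=\operatorname{span}\{h_1,\dots,h_\ell\},\qquad Z=Z_\ell.$$

For a cone $Y\subset\mathbb R^n$, the *moment cone* $\mathbb M(Y)$ consists of all finite sums of vectors $v(y)$ with $y\in Y$. The vectors $y$ in such a sum are its *atoms*. By homogeneity, $\mathbb M(Y)$ is a convex cone. Define

$$\mathbb N=\{z\in\mathbb M(\mathbb L):\langle h_j,z\rangle=0\ (j\in J)\},\qquad \mathbb N_+=\{z\in\mathbb N:\langle h_0,z\rangle\ge0\}.$$

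Let $\mathcal H_{\min}$ be the union of the supports of $h_0,\dots,h_\ell$, and let $\mathcal H_{\min}\subset\mathcal H\subset\mathcal D_\tau$. Put $\widetilde T(\mathcal H)=v_{\mathcal H}(T_*)$, and let $\widehat T(\mathcal H)$ be the projection of $\{z\in\mathbb N:\langle h_0,z\rangle=1\}$ onto the coordinates in $\mathcal H$. For $\psi\in\mathbb R[x,\mathcal H]$, the relaxation of [3] minimizes $\langle\psi,z\rangle$ over $\widehat T(\mathcal H)$. We call it *$\mathcal H$-exact* if

$$\text{closure conv }\widetilde T(\mathcal H)=\text{closure }\widehat T(\mathcal H),$$

and *exact* if it is $\mathcal D_\tau$-exact. By projection, an exact relaxation is $\mathcal H$-exact for every $\mathcal H$. Thus exactness is precisely the conclusion of [3, Theorem 3.2].

The horizon cone $T_*^\infty$ is the set of limits of sequences $\mu_ix_i$ with $x_i\in T_*$, $\mu_i\ge0$ and $\mu_i\to0$. In particular, (4) implies $T_*\ne\emptyset$. Let $X'$ be the closure of $\{\mu x:\mu\ge0,\ x\in T_*\}$, and put

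$$X=\begin{cases}X'&\text{if }\tau\text{ is odd},\\ \mathbb L\cap(X'\cup-X')&\text{if }\tau\text{ is even}.\end{cases}$$

Then $X$ is a closed cone contained in $Z$. A form of degree $\tau$ is nonnegative on $T_*$ if and only if it is nonnegative on $X$. In particular, $h_0\ge0$ on $X$.

Under (5) we use some further conventions. Let $\sigma=1$ if $\tau$ is even, and let $\sigma$ be a linear form positive on $\mathbb L\setminus\{0\}$ if $\tau$ is odd. If $x$ and $x'$ are proportional nonzero vectors of $\mathbb L$, then $v(x')$ is a positive multiple of $v(x)$, and we regard $x$ and $x'$ as the same *point*. A *line* is a two-dimensional subspace of $\mathbb R^n$. A cone $Y\subset\mathbb L$ is *saturated* if membership of a point in $Y$ does not depend on the vector representing it. The cones $X$ and $Z$ are saturated.

### 2.2 The core and the residual rank

Start with $C=\mathbb L$. If some $g\in V$ is nonnegative on $C$ and not identically zero there, replace $C$ by $\{x\in C:g(x)=0\}$, and repeat. Each step decreases $\dim V|_C$, so the process stops after at most $\ell$ steps. The final cone $C$ contains $Z$. We call it the *core*, and we call

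$$r=\dim V|_C=\dim\operatorname{span}h(C)$$

the *residual rank*.

A nonempty finite set $\Gamma\subset\mathbb L$ is *balanced* if $\sum_{x\in\Gamma}c_xh(x)=0$ for some weights $c_x>0$. Equivalently, $\sum_{x\in\Gamma}c_xv(x)\in\mathbb N$.

**Lemma 2.1**

*(a) Every balanced set lies in $C$, and every finite subset of $C$ lies in a balanced set. Hence $C$ and $r$ do not depend on the choices made.*

*(b) The following are equivalent: $r=0$; $C=Z$; $\mathbb N$ is a face of $\mathbb M(\mathbb L)$; condition (3) holds after an invertible linear change of $h_1,\dots,h_\ell$.*

*Proof:* (a) A form in $V$ that is nonnegative on a balanced set vanishes on it. So a balanced set survives every step.

When the process stops, each linear functional that is nonnegative on $h(C)$ vanishes on $h(C)$. The convex cone generated by $h(C)$ is therefore a linear subspace. For finite $A\subset C$ it contains $-\sum_{x\in A}h(x)$, so $A$ extends to a balanced set.

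(b) Clearly $r=0$ if and only if $C=Z$. By (a), this holds if and only if every atom of every element of $\mathbb N$ lies in $Z$, which says that $\mathbb N$ is a face.

The forms used in the process are linearly independent. If $C=Z$, extend them to a basis of $V$ and append zero forms to obtain $\ell$ forms satisfying (3). Conversely, given such a list, run the process along it, skipping the forms that vanish on the current cone. It ends at $Z$. ∎

Under (5) we discard the zero vector, merge proportional vectors, and regard balanced sets as sets of points. A minimal balanced set is a *circuit*. The nonnegative solutions of $\sum_{x\in\Gamma}c_xh(x)=0$ form a pointed polyhedral cone, whose extreme rays are supported on the circuits in $\Gamma$. This gives three standard facts.

- The weight vector of a balanced set is a sum of weight vectors of circuits.
- On a circuit, the linear relation among the vectors $h(x)$ is unique up to scale. Hence a circuit has at most $r+1$ points.
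- A circuit is either a single point of $Z$ or is disjoint from $Z$.

### 2.3 An illustrative example

Let $\mathbb L=\mathbb R^2_+$, $\tau=4$, $h_0=(x_1+x_2)^4$ and

$$f=(x_2-x_1)(x_2-2x_1)(x_2-3x_1).$$

The constraint $f=0$ can be written in degree four as

$$(x_1+x_2)f=0, \tag{6}$$

or as

$$x_1f=0,\qquad x_2f=0. \tag{7}$$

A quartic that is nonnegative on $\mathbb R^2_+$ and vanishes at the three zeros of $f$ has three double zeros, so it is zero. Hence $C=\mathbb L$ for both descriptions, and no quartic description over $\mathbb L$ satisfies (3). The residual ranks are $1$ and $2$, respectively. Theorem 3.1 will show that the relaxation is exact for (7) but not for (6).

## 3 Main results

We consider three conditions. The first weakens (2) and (4).

**(A)** $h_0\ge0$ on $Z$, and every $x\in Z$ with $h_0(x)=0$ lies in $T_*^\infty$ if $\tau$ is odd, and in $T_*^\infty\cup-T_*^\infty$ if $\tau$ is even.

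If $x_i\in T_*$, $\mu_i\ge0$ and $\mu_ix_i\to x$, then $\mu_i^\tau\to h_0(x)$. Hence $\{x\in X':h_0(x)=0\}=T_*^\infty$, and (A) is equivalent to $Z=X$.

The second condition weakens (3), by Lemma 2.1.

**(B)** $r=0$.

The third is the quadrature condition.

**(Q)** $r>0$, the set $C\setminus Z$ lies on a line $\Lambda$, and $Z\cap\Lambda$ consists of finitely many points $y_1,\dots,y_m$ with the following properties.

- **(Q1)** $V|_\Lambda$ is the space of all forms of degree $\tau$ on $\Lambda$ that vanish at $y_1,\dots,y_m$.
- **(Q2)** Either $m=k+1$, or $\tau$ is odd, $m=k+2$ and $C\cap\Lambda$ lies in the convex cone generated by $y_1,\dots,y_m$.

The two alternatives in (Q2) are the node patterns of Gauss and Lobatto quadrature. No restriction is placed on the part of $Z$ outside $\Lambda$.

**Theorem 3.1** *Assume that $\mathbb L$ is a closed cone and $T_*\neq\emptyset$.*

*(a) If (A) and (B) hold, the relaxation is exact.*

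*(b) If $\tau\ge2$ and (5), (A) and (Q) hold, the relaxation is exact.*

*(c) Assume $\tau\ge4$, (5) and $r\le2k-2$. Then the relaxation is exact if and only if (A) holds together with (B) or (Q). In the latter case $r=\tau+1-m\in\{k,k+1\}$. In particular, if $r<k$, exactness is equivalent to (A) and (B).*

*Proof:* See Sections 4.2 and 4.4. ∎

Part (a) contains [3, Theorem 3.2]. In Section 2.3, description (7) satisfies (A) and (Q) with $\Lambda=\mathbb R^2$ and $m=3$, whereas (6) has $0<r<k$. More generally, for a feasible problem with $\tau\ge4$, (5) and $\ell=1$, the relaxation is never exact if $h_1$ changes sign on $\mathbb L$.

The proof of (c) rests on the next inequality, which holds for every $r$ and also for sparse index sets. By Lemma 2.1, $C\setminus X$ is the set of atoms that the relaxation admits but that cannot be approximated by feasible points.

**Theorem 3.2** *Assume $\tau\ge2$, (5) and $T_*\ne\emptyset$. Let $\mathcal F\subset\mathcal D_{k-1}$ and*

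$$\mathcal H_{\min}\cup(\mathcal F+\mathcal F+\mathcal D_{\tau-2k+2})\subset\mathcal H\subset\mathcal D_\tau. \tag{8}$$

*If the relaxation is $\mathcal H$-exact, then*

$$\dim\mathbb R[x,\mathcal F]\big|_{C\setminus X}\le r+1.$$

*If in addition $\mathbb N_+=\mathbb N$, as is the case under (2), then $r+1$ can be replaced by $r$.*

*Proof:* See Section 4.3. ∎

Theorem 3.1 also characterizes the ordered hierarchy (3) for any number of constraints. Let $\mathrm P_j$ be the problem obtained from (1) by deleting the constraints with index greater than $j$.

**Corollary 3.3** *Assume $\tau\ge4$, (5) and $T_*\ne\emptyset$. The relaxations of $\mathrm P_0,\dots,\mathrm P_\ell$ are all exact if and only if each $\mathrm P_j$ satisfies (A), and (3) holds after changing the signs of some of the $h_j$.*

*Proof:* Sufficiency follows from Theorem 3.1(a). For necessity, $\mathrm P_0$ has residual rank $0$, so it satisfies (A) by Theorem 3.1(c).

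Suppose that signs have been chosen so that (3) holds up to index $j-1$. Then the core of $\mathrm P_j$ lies in $Z_{j-1}$, so its residual rank is at most $1<k$. By Theorem 3.1(c), $\mathrm P_j$ satisfies (A) and has core $Z_j$. Two points of $Z_{j-1}$ at which $h_j$ has opposite signs would form a balanced set outside this core. Hence $h_j$ does not change sign on $Z_{j-1}$. ∎

## 4 Proof

Throughout this section $T_*\ne\emptyset$. Except in Lemma 4.1(a) and the proof of Theorem 3.1(a), we also assume $\tau\ge2$ and (5).

### 4.1 Four lemmas

**Lemma 4.1**

*(a) The relaxation is $\mathcal H$-exact if and only if $\langle p,z\rangle\ge0$ whenever $z\in\mathbb N_+$ and $p\in\mathbb R[x,\mathcal H]$ is nonnegative on $X$.*

*(b) The relaxation is exact if and only if $\mathbb N_+=\mathbb M(X)$.*

*Proof:* (a) The set $\widehat T(\mathcal H)$ is convex and contains $\widetilde T(\mathcal H)$. By separation, $\mathcal H$-exactness means that every inequality $\langle\psi,z\rangle\ge\gamma$ valid on $\widetilde T(\mathcal H)$ is valid on $\widehat T(\mathcal H)$. On both sets this inequality reads $\langle p,z\rangle\ge0$, where $p=\psi-\gamma h_0$.

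Validity on $\widetilde T(\mathcal H)$ means that $p\ge0$ on $X$. Validity on $\widehat T(\mathcal H)$ is equivalent to validity on $\mathbb N_+$. Indeed, if $z\in\mathbb N_+$ and $\bar x\in T_*$, then $z+\varepsilon v(\bar x)$ can be rescaled to have $h_0$-value $1$ for every $\varepsilon>0$.

(b) The form $e=\sigma\|x\|^{2k}$ has degree $\tau$ and is positive on $\mathbb L\setminus\{0\}$. The cone $\mathbb M(X)$ is generated by the compact set $\{v(x):x\in X,\ e(x)=1\}$, which lies in the hyperplane $\langle e,z\rangle=1$. Hence $\mathbb M(X)$ is closed. Since $\mathbb M(X)\subset\mathbb N_+$, the claim follows from (a) and separation. ∎

The next lemma derives a Cayley–Bacharach property from one explicit objective function.

**Lemma 4.2** *Let $Y\subset\mathbb L$ be a closed saturated cone, and let $\mathcal F\subset\mathcal D_{k-1}$ and $\mathcal H$ satisfy (8). Let $z=\sum_{x\in\Gamma}c_xv(x)$, where $\Gamma$ is a finite set of points of $\mathbb L$ and all $c_x>0$. Suppose that $\langle p,z\rangle\ge0$ for each $p\in\mathbb R[x,\mathcal H]$ that is nonnegative on $Y$.*

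*If $u\in\Gamma\setminus Y$, then every $q\in\mathbb R[x,\mathcal F]$ that vanishes on $\Gamma\setminus\{u\}$ vanishes at $u$. Equivalently,*

$$v_{\mathcal F}(u)\in\operatorname{span}v_{\mathcal F}(\Gamma\setminus\{u\}).$$

*Proof:* We may take $\|u\|=1$. Neither $u$ nor $-u$ belongs to $Y$. By compactness of the unit sphere, there is $\theta<1$ such that $(u^Ty)^2\le\theta\|y\|^2$ for all $y\in Y$. The form

$$p(x)=\sigma(x)\,q(x)^2\left(\theta\|x\|^2-(u^Tx)^2\right)$$

belongs to $\mathbb R[x,\mathcal H]$ by (8), and it is nonnegative on $Y$. Therefore

$$0\le\langle p,z\rangle=c_u\,\sigma(u)\,q(u)^2(\theta-1),$$

which forces $q(u)=0$. ∎

**Lemma 4.3** *Let $Y\subset\mathbb L$ be a closed saturated cone. Let $\Gamma$ be a nonempty finite set of points of $\mathbb L\setminus Y$, and suppose that $z=\sum_{x\in\Gamma}c_xv(x)\in\mathbb M(Y)$ with all $c_x>0$.*

*(a) There is a point $y$ of $Y$ that is a zero of every form of degree $k$ vanishing on $\Gamma$.*

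*(b) If $|\Gamma|\le2k$, then $\Gamma$ lies on a line and $|\Gamma|\ge k+1$.*

*Proof:* (a) Since $\langle e,z\rangle>0$, a representation of $z$ with atoms in $Y$ has a nonzero atom $y$. If $q$ has degree $k$ and vanishes on $\Gamma$, then $\langle\sigma q^2,z\rangle=0$. Hence $q(y)=0$.

(b) We first show that some line through $y$ contains at least $k+1$ points of $\Gamma$. Suppose not. List $\Gamma$ as $x_1,x_2,\dots$ so that points on the same line through $y$ are consecutive. Then $x_i$ and $x_{i+k}$, when both exist, are on different lines through $y$. So for $i=1,\dots,k$ there is a linear form that is nonzero at $y$ and vanishes at those of $x_i,x_{i+k}$ that exist. The product of these $k$ forms contradicts (a).

Let $\Lambda$ be a line containing at least $k+1$ points of $\Gamma$, and suppose $u\in\Gamma\setminus\Lambda$. Then $k\ge2$, and at most $k-2$ other points of $\Gamma$ lie outside $\Lambda$. Choose one linear form vanishing on $\Lambda$ and one vanishing at each of these other points, all nonzero at $u$. Multiply them together, and multiply by a power of $u^Tx$ to reach degree $k-1$. The result contradicts Lemma 4.2 with $\mathcal F=\mathcal D_{k-1}$ and $\mathcal H=\mathcal D_\tau$. ∎

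The last lemma turns information about nonnegative relations into a rank inequality.

**Lemma 4.4** *Let $a_1,\dots,a_s$ and $b_1,\dots,b_s$ be families in two real vector spaces, and let $P=\{c\in\mathbb R^s_+:\sum_ic_ia_i=0\}$. Suppose that $P$ contains a strictly positive vector, and that*

$$b_i\in\operatorname{span}\{b_j:j\in\operatorname{supp}c,\ j\ne i\}\qquad\text{for all }c\in P\text{ and }i\in\operatorname{supp}c.$$

*Then $\operatorname{rank}(b_1,\dots,b_s)\le\operatorname{rank}(a_1,\dots,a_s)$.*

*Proof:* Because it contains a strictly positive vector, the pointed polyhedral cone $P$ has dimension $d=s-\operatorname{rank}(a_1,\dots,a_s)$. Choose a chain of faces

$$\{0\}=P_0\subsetneq P_1\subsetneq\dots\subsetneq P_d=P.$$

Let $I_t$ be the support of a relative interior point of $P_t$. Then $P_t=\{c\in P:\operatorname{supp}c\subset I_t\}$, so $I_0\subsetneq I_1\subsetneq\dots\subsetneq I_d$.

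For $t=1,\dots,d$, pick $i_t\in I_t\setminus I_{t-1}$. By hypothesis, the $b_i$ satisfy a linear relation supported in $I_t$ with a nonzero coefficient at $i_t$. These $d$ relations are triangular in the coordinates $i_1,\dots,i_d$, and hence linearly independent. Thus $\operatorname{rank}(b_1,\dots,b_s)\le s-d$. ∎

### 4.2 Proof of (a) and (b) in Theorem 3.1

Condition (A) gives $Z=X$. By Lemma 4.1(a), it suffices to prove $\mathbb N\subset\mathbb M(Z)$. All atoms of an element of $\mathbb N$ lie in $C$. Under (B) we have $C=Z$, which proves (a).

Assume (Q), and let $z\in\mathbb N$. Removing the atoms in $Z$ leaves an element of $\mathbb N$, so we may suppose that all atoms of $z$ lie in $C\cap\Lambda$. By (Q1), each form of degree $\tau$ vanishing at $y_1,\dots,y_m$ agrees on $\Lambda$ with an element of $V$, and therefore annihilates $z$. It follows that

$$z=\sum_{i=1}^m\lambda_iv(y_i)$$

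for some real numbers $\lambda_i$. We show that they are nonnegative.

Let $l_j$ be a linear form whose kernel meets $\Lambda$ in the span of $y_j$. If $m=k+1$, put

$$p_i=\sigma\prod_{j\ne i}l_j^2.$$

If $m=k+2$, number the points so that $y_1$ and $y_m$ generate the convex cone in (Q2), and choose $l_1$ and $l_m$ nonnegative on that cone. Let $\mu_1=\mu_m=1$ and $\mu_j=2$ for the other $j$, and put

$$p_i=\sigma^{\mu_i-1}\prod_{j\ne i}l_j^{\mu_j}.$$

In both cases $p_i$ has degree $\tau$ and is nonnegative on $C\cap\Lambda$. It is positive at $y_i$ and zero at the other $y_j$. Hence $\lambda_ip_i(y_i)=\langle p_i,z\rangle\ge0$, and $z\in\mathbb M(Z)$. ∎

### 4.3 Proof of Theorem 3.2

Put $U=C\setminus X$, which we may assume nonempty. The dimension to be bounded equals $\dim\operatorname{span}v_{\mathcal F}(U)$. Choose finitely many points of $U$ whose images span this space, and extend them to a balanced set by Lemma 2.1. Since $h$ vanishes on $X$, deleting the points in $X$ leaves a balanced set $\Gamma\subset U$.

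Put $a_x=h(x)$ for $x\in\Gamma$. This family has rank at most $r$ and satisfies a strictly positive relation.

Suppose first that $\mathbb N_+=\mathbb N$, and put $b_x=v_{\mathcal F}(x)$. For each nonnegative relation $c$ among the $a_x$, the vector $\sum_xc_xv(x)$ lies in $\mathbb N_+$. Lemmas 4.1(a) and 4.2, with $Y=X$, verify the hypothesis of Lemma 4.4. Hence the $v_{\mathcal F}(x)$, $x\in\Gamma$, have rank at most $r$.

In general, fix $\bar x\in T_*$, and let $b_x$ be the class of $v_{\mathcal F}(x)$ modulo $\mathbb Rv_{\mathcal F}(\bar x)$. For each nonnegative relation $c$, we have

$$tv(\bar x)+\sum_xc_xv(x)\in\mathbb N_+$$

for large $t>0$. Lemma 4.2, applied to $\operatorname{supp}c\cup\{\bar x\}$, again verifies the hypothesis of Lemma 4.4. So the $b_x$ have rank at most $r$, and the $v_{\mathcal F}(x)$ have rank at most $r+1$. ∎

### 4.4 Proof of (c) in Theorem 3.1

Sufficiency has been proved. Assume that $k\ge2$, that $r\le2k-2$ and that the relaxation is exact. Then $\mathbb N_+=\mathbb M(X)$ by Lemma 4.1(b).

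**Step 1: $\mathbb N_+=\mathbb N$.** Otherwise, decomposing an element of $\mathbb N\setminus\mathbb N_+$ into circuits and rescaling gives a circuit $A$ whose weights satisfy

$$\sum_{x\in A}c_xh_0(x)=-1.$$

Either $A$ is disjoint from $Z$, or it is a single point at which $h_0<0$. In both cases $A\cap X=\emptyset$.

Let $X_0=\{x\in X:h_0(x)=0\}$, a closed saturated cone. For any $\bar x\in T_*$, the nonzero vector

$$z=v(\bar x)+\sum_{x\in A}c_xv(x)$$

lies in $\mathbb N_+=\mathbb M(X)$ and satisfies $\langle h_0,z\rangle=0$. Since $h_0\ge0$ on $X$, we get $z\in\mathbb M(X_0)$.

The set $A\cup\{\bar x\}$ avoids $X_0$ and has at most $r+2\le2k$ points. By Lemma 4.3(b), it lies on a line, and $|A|\ge k\ge2$. This line is spanned by $A$, so it does not depend on $\bar x$ and contains all of $T_*$.

Since $|A|\ge2$, the circuit $A$ is disjoint from $Z$. So some $h_j$, $j\in J$, is not identically zero on the line, and $T_*$ is finite. Then $X_0=\{0\}$, which contradicts $0\ne z\in\mathbb M(X_0)$. Thus $\mathbb N=\mathbb N_+=\mathbb M(X)$.

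**Step 2: (A) holds.** A point $x\in Z\setminus X$ would satisfy $v(x)\in\mathbb N=\mathbb M(X)$. Lemma 4.3(b) would then give $1\ge k+1$. Hence $Z=X$ and $\mathbb N=\mathbb M(Z)$.

If $r=0$, the proof is complete. From now on $r>0$, so $U=C\setminus Z$ is nonempty.

**Step 3: $U$ lies on a line.** Every point of $U$ belongs to a circuit contained in $U$. Each such circuit has at most $r+1<2k$ points. By Lemma 4.3(b), it consists of at least $k+1$ points on a line.

Suppose that two different lines $\Lambda_1$ and $\Lambda_2$ arise. A form of degree $k-1$ vanishing on $U$ then vanishes on both. The restrictions of forms of degree $k-1$ to $\Lambda_1$ make up a space of dimension $k$. Let $l$ be a linear form vanishing on $\Lambda_1$ but not on $\Lambda_2$. The forms $lq$ with $\deg q=k-2$ vanish on $\Lambda_1$ and restrict to a space of dimension $k-1$ on $\Lambda_2$. Therefore

$$\dim\mathbb R[x,\mathcal D_{k-1}]\big|_U\ge2k-1>r.$$

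In view of Steps 1 and 2, this contradicts Theorem 3.2. So $U$ lies on a single line $\Lambda$.

Some $h_j$, $j\in J$, is not identically zero on $\Lambda$. Hence $Z\cap\Lambda$ consists of $m\le\tau$ points $y_1,\dots,y_m$. The form $\sigma\|x\|^{2k-2}\operatorname{dist}(x,\Lambda)^2$ has degree $\tau$, vanishes on $\Lambda$, and is positive on $\mathbb L\setminus\Lambda$. Together with $\mathbb N=\mathbb M(Z)$, this gives

$$\mathbb N\cap\mathbb M(\mathbb L\cap\Lambda)=\Big\{\sum_{i=1}^m\lambda_iv(y_i):\lambda_i\ge0\Big\}. \tag{9}$$

**Step 4: (Q2) holds.** Fix a circuit $A\subset U$ with weights $c_x$. Choose a linear form $\rho$ on $\Lambda$ that is nonzero at the points of $A$ and at all $y_i$, taking $\rho=\sigma$ if $\tau$ is odd. Choose a basis $a,b$ of $\Lambda$ with $\rho(a)=1$ and $\rho(b)=0$.

We identify a point $x=\rho(x)(a+tb)$ of $\mathbb L\cap\Lambda$ with the number $t$. Then $v(x)$ is a positive multiple of $w(t)=v(a+tb)$. The forms of degree $\tau$ restrict to all polynomials in $t$ of degree at most $\tau$. We use two classical facts.

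(i) The coefficients of a nontrivial linear relation among vectors $w(t)$, ordered by $t$, have at least $\tau+1$ sign changes. Otherwise some polynomial of degree at most $\tau$ would have the signs of the nonzero coefficients. In particular, $v(y_1),\dots,v(y_m)$ are linearly independent.

(ii) If $t_0<\dots<t_{\tau+1}$, then $\sum_iw(t_i)\big/\prod_{j\ne i}(t_i-t_j)=0$, and these coefficients alternate in sign.

They have the following consequence.

(iii) *Split an increasing sequence of $\tau+2$ points of $C\cap\Lambda$ into two classes by the parity of the index. If the first class lies in $Z$, then the second is disjoint from $Z$. Either class may be taken as the first.*

Indeed, (ii) equates a positive combination over the second class with a positive combination over the first. Move the terms of the second class that belong to $Z$ to the other side. The remaining sum lies in $\mathbb M(\mathbb L\cap\Lambda)$ and is annihilated by $V$. By (9) and linear independence, its coefficients with respect to the $v(y_i)$ are nonnegative. So no term was moved, which proves (iii).

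By (9), the vector $\sum_{x\in A}c_xv(x)$ is a nonnegative combination of the $v(y_i)$. By (i), there is therefore an increasing sequence of $\tau+2$ points taken alternately from $A$ and from $Z$. We denote its points in $A$ by $u_i$ and renumber the $y_i$ as needed.

*Case $\tau=2k$.* After reversing the coordinate if necessary, the sequence is

$$u_1<y_1<\dots<u_{k+1}<y_{k+1}.$$

Suppose that $Z\cap\Lambda$ has a further point $y$. If $y<y_{k+1}$, replace $u_i$ by $y$, where $i$ is the least index with $y<y_i$. If $y>y_{k+1}$, delete $u_1$ and append $y$. In either case the new sequence contradicts (iii). Hence $m=k+1$.

*Case $\tau=2k+1$, with both ends of the sequence in $A$.* The sequence contains $k+1$ points of $Z$. Each of the $k+2$ open intervals they determine contains one $u_i$. A further point of $Z\cap\Lambda$ could replace the $u_i$ in its interval, contrary to (iii). Hence $m=k+1$.

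*Case $\tau=2k+1$, with both ends in $Z$.* Replace the ends by the smallest and largest points of $Z\cap\Lambda$. The sequence becomes

$$y_1<u_1<\dots<u_{k+1}<y_{k+2}.$$

The same replacement argument gives $m=k+2$. If some $u\in U$ had $u<y_1$, we could prepend $u$ and delete $u_{k+1}$. One class would then be $\{y_1,\dots,y_{k+1}\}$ and the other would contain $y_{k+2}$, contrary to (iii). By symmetry, no $u\in U$ exceeds $y_{k+2}$. Since $\rho=\sigma$, every point of $C\cap\Lambda$ has a finite coordinate. Hence $C\cap\Lambda$ lies in the convex cone generated by $y_1$ and $y_{k+2}$.

**Step 5: (Q1) holds and $r=\tau+1-m$.** Every element of $V$ vanishes at the $y_i$. Conversely, let $p$ be a form of degree $\tau$ vanishing at all $y_i$. By (9),

$$\sum_{x\in A}c_xp(x)=0.$$

The vector $c$ spans the linear relations among the $h(x)$, $x\in A$. So there is $g\in V$ with $g=p$ on $A$. The form $p-g$ vanishes at the $\tau+2$ points of the sequence in Step 4, and hence on $\Lambda$. This proves (Q1).

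Finally, $C\subset Z\cup\Lambda$, and $C$ contains at least $\tau+2$ points of $\Lambda$. So an element of $V$ vanishes on $C$ if and only if it vanishes on $\Lambda$. Therefore $r=\dim V|_\Lambda=\tau+1-m$, which is $k$ or $k+1$ by (Q2). ∎

## 5 Nonhomogeneous model

Consider the problem

$$\text{minimize}\quad\varphi(w)\quad\text{subject to}\quad g_j(w)=0\ (j\in J),\ \ w\in\mathbb K,$$

where $\mathbb K$ is a closed cone, all polynomials have degree at most $\tau$, and the feasible region $S_*$ is nonempty. Following [3], put $\mathbb L=\mathbb R_+\times\mathbb K$ and $h_0=w_0^\tau$, and homogenize $\varphi$ and the $g_j$ to degree $\tau$. Let $\hat g_j$ be the homogeneous component of $g_j$ of degree $\tau$.

Condition (5) holds if $\tau$ is even or $\mathbb K$ lies in a pointed closed convex cone. Since $T_*^\infty=\{0\}\times S_*^\infty$, condition (A) becomes

$$\{w\in\mathbb K:\hat g_j(w)=0\ (j\in J)\}\subset\begin{cases}S_*^\infty&\text{if }\tau\text{ is odd},\\ S_*^\infty\cup-S_*^\infty&\text{if }\tau\text{ is even}.\end{cases} \tag{10}$$

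Under the assumptions of Theorem 3.1(c), the moment cone relaxation is therefore exact if and only if (10) holds and the homogenized constraints satisfy (B) or (Q).

Condition (B) must be tested on all of $\mathbb L$, including $w_0=0$. For example, take $\mathbb K=\mathbb R^2_+$, $\tau=4$ and

$$g_1=w_1+w_2,\qquad g_2=w_1^4-w_2^4,\qquad g_3=w_1^4-2w_1^2w_2^2.$$

Here $S_*=\{0\}$, condition (10) holds, and each $g_j$ is nonnegative on the common zeros in $\mathbb K$ of its predecessors. Nevertheless,

$$v(1,0,0)+t\,\big(v(0,1,0)+v(0,0,1)+v(0,1,1)\big)$$

is feasible for the relaxation for all $t\ge0$. For $\varphi=-w_1^4$, the relaxation has value $-\infty$, while the POP has value $0$.

Thus the hierarchy for the $g_j$ does not imply (3) for their homogenizations, although this implication is used in Section 5 of the report [3]. The example does not affect Theorem 3.2 of that report. Nor does it concern the relaxation that allows only atoms with $w_0>0$.

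## 6 Sharpness and problems with many constraints

### 6.1 Sharpness of the thresholds

**The threshold $r<k$.** Let $\tau\ge2$, $\mathbb L=\mathbb R^2_+$ and $h_0=(x_1+x_2)^\tau$. Put

$$f=\begin{cases}\prod_{i=1}^{k+1}(x_2-ix_1)&\text{if }\tau=2k,\\[2pt] x_1x_2\prod_{i=1}^{k}(x_2-ix_1)&\text{if }\tau=2k+1,\end{cases}\qquad h_j=x_1^{k-j}x_2^{j-1}f\quad(j=1,\dots,k).$$

An element of $V$ that is nonnegative on $\mathbb L$ has a multiple zero at each zero of $f$ interior to $\mathbb L$. It then has at least $2k+2>\tau$ zeros counted with multiplicity, so it vanishes. Hence $C=\mathbb L$ and $r=\ell=k$.

Conditions (A) and (Q) hold, so the relaxation is exact although (B) fails. This example also attains the bound $r$ in Theorem 3.2 with $\mathcal F=\mathcal D_{k-1}$.

**The threshold $r\le2k-2$.** Let $\tau\ge4$ and

$$S_1=\{(1,i,0):i=-1,0,\dots,\tau\},\qquad S_2=\{(1,0,i):i=-1,0,\dots,\tau\}.$$

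Let $\mathbb L$ be the union of the rays through $S=S_1\cup S_2$, and let $h_0=x_1^\tau$. Let $U$ and $Y$ be the subsets of $S$ with $i$ even and $i$ odd, respectively. Then $|S|=2\tau+3$ and $|U|=2k+1$.

Finite differences of order $\tau+1$ give relations $R_1$ and $R_2$ among the $v(x)$, with supports $S_1$ and $S_2$. Choose their signs so that the nonzero coefficients are positive on $U$ and negative on $Y$. Forms of degree $\tau$ restrict to a space of dimension $2\tau+1$ on the two intersecting lines, and hence on $S$. So $R_1$ and $R_2$ span all relations.

The restrictions to $S$ of forms vanishing on $Y$ thus correspond to the functions on $U$ annihilated by $R_1|_U$ and $R_2|_U$. These make up a space of dimension $2k-1$. Let $\ell=2k-1$, and choose $h_1,\dots,h_\ell$ whose restrictions form a basis of it.

The nonnegative relations among the $h(x)$, $x\in U$, are exactly the vectors $t_1R_1|_U+t_2R_2|_U$ with $t_1,t_2\ge0$. It follows that the points of $Z$ are those of $Y$, that $C=\mathbb L$, and that $r=2k-1$. The relations $R_1$ and $R_2$ also show that $\mathbb N=\mathbb M(Z)$. Since $h_0>0$ on $\mathbb L\setminus\{0\}$, we have $Z=X$, and the relaxation is exact. But $U$ does not lie on a line, so neither (B) nor (Q) holds.

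**The assumption (5).** If $\tau$ is odd, $\mathbb L=\mathbb R$, $\ell=0$ and $h_0=x^\tau$, the relaxation is exact but (A) fails. So (5) cannot be omitted from Theorem 3.1(c).

### 6.2 Regular systems

Exactness is also strongly restricted under two common regularity conditions, whatever the residual rank.

We use the generalized trisecant lemma [10, Proposition 2.6]: if $W\subset\mathbb P^N$ is an irreducible nondegenerate complex projective variety and $s+\dim W\le N$, then the span of $s$ general points of $W$ meets $W$ only in those points. For the Veronese variety of degree $k$, it says the following. If

$$1\le s\le\nu:=\binom{n+k-1}{k}-n,$$

then the forms of degree $k$ vanishing at $s$ general points have no other common projective zero. The exceptional real $s$-tuples lie in a proper algebraic set.

**Proposition 6.1** *Assume $\tau\ge4$, (5), $T_*\ne\emptyset$ and $V\ne\{0\}$.*

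*(a) If $\nabla h_1,\dots,\nabla h_\ell$ are linearly independent at some $\bar x\in T_*$ in the interior of $\mathbb L$, the relaxation is not exact.*

*(b) Suppose that $\mathbb L$ is the closure of its interior, that (2) holds, and that no nonzero element of $V$ is nonnegative on $\mathbb L$. If the relaxation is exact, then $\ell\ge\binom{n+k-1}{k}-n$.*

*Proof:* (a) The map $h$ is open at $\bar x$. So there are $x,x'\in\mathbb L$ near $\bar x$ with $h(x)=-h(x')\ne0$ and with $h_0$ positive at both. Then $v(x)+v(x')\in\mathbb N_+$. If the relaxation were exact, Lemmas 4.1(b) and 4.3(b) would give $2\ge k+1$, which is false.

(b) We may assume that $h_1,\dots,h_\ell$ are linearly independent. Here $C=\mathbb L$ and $r=\ell$. By the proof of Lemma 2.1, there is a finite set $\Gamma\subset\mathbb L$ such that $h(\Gamma)$ positively spans $\mathbb R^\ell$.

This property is stable under small perturbations. We may therefore take $\Gamma$ to consist of distinct points interior to $\mathbb L$ and outside $Z$, with every subset of at most $\nu$ points general in the above sense.

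The set $\Gamma$ is balanced, so it contains a circuit $A$, and $|A|\le\ell+1$. By (2) and exactness, the corresponding moment vector lies in $\mathbb M(X)$. By Lemma 4.3(a), the forms of degree $k$ vanishing on $A$ have a common zero outside $A$. Hence $|A|\ge\nu+1$, and $\ell\ge\nu$. ∎

For instance, a feasible exact quartic problem over $\mathbb R^n_+$ satisfying (2), with $0<\dim V<n(n-1)/2$, must have a nonzero copositive linear combination of $h_1,\dots,h_\ell$.

## 7 Concluding remarks

For feasible POPs of degree $\tau\ge4$ that satisfy (5) and have residual rank at most $2\lfloor\tau/2\rfloor-2$, we have determined when the moment cone relaxation is exact for every objective function. Condition (A) must hold, and the constraints must either define a face of the moment cone or reduce to a quadrature rule on one line. Theorem 3.2, Corollary 3.3 and Proposition 6.1 apply without a bound on the residual rank.

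We have not classified exact problems with $r\ge2k-1$. The second example in Section 6.1 shows that unions of lines enter at that rank. A relaxation that is not exact may also still give the correct value for a particular objective, or be $\mathcal H$-exact for a small index set $\mathcal H$. Theorem 3.2 gives a necessary condition in the sparse case, and a full characterization there remains open.
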